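\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\tops}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\tolaw}{\stackrel{\mathcal{D}}{\longrightarrow}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyps}[theo]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title[Recursive estimation of the transition kernel of a PDMP: a short proof]
{A short proof of convergence for the recursive estimator of the transition
kernel of a piecewise-deterministic Markov process}
\author{Claude}
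\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we give a short proof of the strong consistency and the asymptotic
normality of Aza\"is' recursive estimator of the transition density of a
piecewise-deterministic Markov process. We condition on the past just before a
jump. The terms of the numerator and of the denominator then have conditional
means which are proportional, up to the size of the bandwidths, and the ratio is
the transition density. A single martingale lemma deals with both sums. The
argument allows more bandwidths than the original one, removes the extra
assumption of the central limit theorem, and restores a constant missing from
the limit variance.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to give a short proof of the two limit theorems of
Aza\"is \cite{Az} on the recursive estimation of the transition kernel of a
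piecewise-deterministic Markov process (PDMP) observed along one long trajectory.

A PDMP, in the sense of Davis \cite{Dav}, follows a flow until a random clock
rings or the boundary of the state space is reached. It then jumps from its
current position $Z_n^-$ to a new position $Z_n$, drawn from a density
$q(Z_n^-,\cdot)$. In \cite{Az}, $q(x,y)$ is estimated by a quotient. The
numerator is a recursive kernel estimator of the invariant density of
$(Z_n^-,Z_n)$, and the denominator is its counterpart for $(Z_n^-)$. The main
results are almost sure convergence \cite[Theorem 2.1]{Az} and a central limit
theorem \cite[Theorem 2.2]{Az}.

Quotient estimators for Markov chains go back to Roussas \cite{Rou}. A standard
way to study a kernel estimator under dependence is to split it into a
martingale and an average of conditional densities: see Duflo \cite{Duf}, Wu and
Mielniczuk \cite{WM}, or Huang \textit{et al.} \cite{HCW}. La\"ib and Louani
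\cite{LL} center both terms of a regression quotient in this way. For PDMP's,
Aza\"is and Muller-Gueudin \cite{AM}, and later Aza\"is and Denis \cite{AD}, use
vector martingales and a Lipschitz mixing condition to estimate the jump rate.
For the estimator of $q$, we know of no other proof than that of \cite{Az}.

In \cite{Az}, the martingale method is applied to the denominator only. The
obstacle is that, given $Z_n$, the point $Z_{n+1}^-$ lies on a curve, so that
the kernel of the chain $(Z_n^-,Z_n)$ has no density when $d\geq2$. The numerator
therefore receives a separate treatment. It involves the convergence of the laws
of the pairs, the uniform convergence of the marginal densities, a covariance
inequality for geometrically ergodic chains, and two applications of Van Ryzin's
lemma \cite{VR}. The central limit theorem also assumes a rate in the ergodic
theorem.

All these steps can be dropped, thanks to two observations. First, the obstacle
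disappears if the past is stopped at $Z_n^-$, before $Z_n$ is drawn. Given this
past, the pair $(Z_{n+1}^-,Z_{n+1})$ has a bounded Lipschitz density away from
the boundary. The pair is revealed two steps later instead of one, which only
requires us to sum even and odd terms separately. Second, the numerator and the
denominator are then driven by the same ergodic sum. This sum cancels from the
estimation error, so its rate of convergence plays no role. We keep from
\cite{Az} the formula for the transition density of $(Z_n^-)$, its regularity,
and the martingale treatment of the denominator, and we prove them again.

Section \ref{s:pb} sets out the model and the two theorems, and Section
\ref{s:ex} gives an explicit example. The complete proofs are in Appendices
\ref{s:A}, \ref{s:B} and \ref{s:C}. They use four textbook results, each stated
where it is needed: Doeblin's theorem, the convergence of $\mathbf{L}^2$-bounded
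martingales, Kronecker's lemma and the martingale central limit theorem.

\section{Problem formulation}\label{s:pb}

We first recall the framework of \cite{Az}. We then state the results and
compare them with the original ones.

\subsection{Definition of a PDMP}

Let $E$ be an open subset of $\R^d$. The process is built from three objects.
\begin{itemize}
\item A flow $\Phi:\R^d\times\R\to\R^d$, with
$\Phi_\xi(t+s)=\Phi_{\Phi_\xi(t)}(s)$. Its exit times from $\xi\in E$ are
$$t^+(\xi)=\inf\{t>0:\Phi_\xi(t)\in\partial E\},\qquad
t^-(\xi)=\sup\{t<0:\Phi_\xi(t)\in\partial E\}.$$
\item A measurable jump rate $\lambda:\R^d\to\R_+$, integrable along the flow
for small times. For $t\geq0$, we put
$$f(\xi,t)=\lambda(\Phi_\xi(t))
\exp\Big(-\int_0^t\lambda(\Phi_\xi(s))\,\ud s\Big).$$
\item A Markov kernel $Q(u,\ud z)=q(u,z)\,\ud z$ on $\R^d$, with $Q(u,E)=1$.
\end{itemize}
The initial position $Z_0$ has an arbitrary law on $E$. Given the history up to
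$Z_{n-1}=\xi$, the waiting time $S_n$ has density $f(\xi,\cdot)$ on
$[0,t^+(\xi)[$, and its remaining mass sits at $t^+(\xi)$. We call this law
$\mathcal{S}(\xi,\cdot)$. The pre-jump location is
$Z_n^-=\Phi_{Z_{n-1}}(S_n)\in\overline{E}$. Given all that precedes, the
post-jump location $Z_n$ has law $Q(Z_n^-,\cdot)$.

We work with the history just before the $j$th jump,
$$\G_j=\sigma(Z_0,Z_1^-,Z_1,\dots,Z_{j-1},Z_j^-),\qquad j\geq1.$$
Note that $Z_j$ is left out. By construction, the law of $Z_{j+1}^-$ given
$\G_j$ is $\mathcal{R}(Z_j^-,\cdot)$, where
\begin{equation}\label{eq:R}
\mathcal{R}(u,B)=\int_E q(u,\xi)\int_{\R_+}\mathbf{1}_B(\Phi_\xi(s))\,
\mathcal{S}(\xi,\ud s)\,\ud\xi .
\end{equation}
Thus $(Z_j^-)$ is a Markov chain for the filtration $(\G_j)$.

The following conditions are in force throughout. They are Assumptions A.2, A.5
and A.8 of \cite{Az}.

\begin{hyps}\label{hyp}~
\begin{enumerate}[(i)]
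\item There are a probability $\mu$, an integer $k\geq1$ and $\varepsilon>0$
such that $\mathcal{R}^k(u,\cdot)\geq\varepsilon\mu$ for all $u\in\overline{E}$.
\item The flow is $\mathcal{C}^1$ and each map $\varphi_t:\xi\mapsto\Phi_\xi(t)$
is injective. We write $D\Phi_\xi(t)$ for the absolute value of its Jacobian
determinant at $\xi$.
\item The functions $t^-$ on $E$ and $q$ on $\R^d\times\R^d$ are bounded and
Lipschitz. The functions $f$ and $D\Phi$ are bounded. Moreover, $\Phi_\xi(t)$,
$f(\xi,t)$ and $D\Phi_\xi(t)$ are Lipschitz in $\xi\in\R^d$, uniformly in $t$.
\end{enumerate}
\end{hyps}

Doeblin's theorem \cite[Theorem 16.0.2]{MT} says that, under (i), $\mathcal{R}$
has a unique invariant probability $\pi$, and that
\begin{equation}\label{eq:doeblin}
\Delta_m=\sup_{u\in\overline{E}}\|\mathcal{R}^m(u,\cdot)-\pi\|_{TV}
\longrightarrow0\qquad\text{as }m\to\infty.
\end{equation}
We show in Lemma \ref{lem:r} that $\pi$ has a continuous density $p$ on $E$.

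\subsection{Main results}

Let $K$ be a bounded probability density on $\R^d$ supported in the ball
$B(0,\delta)$. Put $\tau^2=\int K^2$ and $K_h(z)=h^{-d}K(z/h)$. The bandwidths
are $v_j=v_1j^{-\alpha}$ and $w_j=w_1j^{-\beta}$, where $v_1,w_1,\alpha,\beta>0$.
We fix $(x,y)\in E^2$. The estimator of \cite{Az} is
$$\widehat{q}_n(x,y)=
\frac{\sum_{j=1}^{n+1}K_{w_j}(Z_j^--x)\,K_{w_j}(Z_j-y)}
{\sum_{j=1}^{n+1}K_{v_j}(Z_j^--x)} ,$$
with the value $0$ as long as the denominator vanishes.

\begin{theo}\label{th:ps}
If $p(x)>0$, $\alpha d<1$ and $2\beta d<1$, then
$$\widehat{q}_n(x,y)\tops q(x,y).$$
\end{theo}
\begin{proof}
See Appendix \ref{s:B}.
\end{proof}

\begin{theo}\label{th:clt}
If $p(x)>0$ and $0<1-\alpha d<2\beta<\alpha$, then
$$n^{(1-\alpha d)/2}\big(\widehat{q}_n(x,y)-q(x,y)\big)\tolaw
\mathcal{N}\left(0,\frac{q(x,y)^2\,\tau^2}{v_1^d\,p(x)(1+\alpha d)}\right).$$
\end{theo}
\begin{proof}
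See Appendix \ref{s:C}.
\end{proof}

\begin{rem}
These statements cover every case of Theorems 2.1 and 2.2 of \cite{Az}. There,
consistency requires $\alpha d<1$ and $8\beta d<1$. The central limit theorem
requires an additional hypothesis \cite[Assumption C.2]{Az}, together with
$$\frac{1}{2+d}<\alpha<\frac1d\qquad\text{and}\qquad
2(1-\alpha d)<4\beta<\min\Big(\frac{1}{2d},\,\alpha-\frac{1}{2d}\Big),$$
which imply $0<1-\alpha d<2\beta<\alpha$. These conditions keep the exponent
$(1-\alpha d)/2$ below $1/(8d+4)$, whereas Theorem \ref{th:clt} allows any
exponent in $]0,1/(2d+2)[$. The restriction
$\max(v_1,w_1)\delta<\mathrm{dist}(x,\partial E)$ of \cite{Az} is not needed
either.
\end{rem}

\begin{rem}\label{rem:var}
The variance is printed in \cite{Az} without the factor $v_1^{-d}$, which is
lost in the evaluation of $\sum v_j^{-d}$. Its presence can be checked by
scaling. Replacing $(K,v_1,w_1)$ by $(c^dK(c\,\cdot),cv_1,cw_1)$ leaves the
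estimator unchanged but multiplies $\tau^2$ by $c^d$. The printed formula is the
right one under the normalization $v_1=1$, which this scaling always permits.
\end{rem}

\section{An explicit example}\label{s:ex}

Numerical experiments can be found in \cite[Section 3]{Az}. Here we only give a
model in which the constant of Remark \ref{rem:var} can be seen directly. Take
$E=\,]0,1[$, $\Phi_\xi(t)=\xi+t$, $\lambda=1$ and
$q(u,z)=6z(1-z)\mathbf{1}_E(z)$. Then $t^-(z)=-z$, $f(\xi,t)=e^{-t}$, $D\Phi=1$,
and $\mathcal{R}(u,\cdot)$ does not depend on $u$. Hence Assumptions \ref{hyp}
hold, and the variables $Z_j^-$, $j\geq2$, are independent with law $\pi$. This
law has an atom at $1$, due to forced jumps, and its density on $E$ is
$$p(x)=\int_0^x6z(1-z)e^{z-x}\,\ud z>0.$$
By independence, the variance of the denominator of $\widehat{q}_n(x,y)$ is
equivalent to
$$\tau^2p(x)\sum_{j=1}^{n}\frac{1}{v_j}\;\sim\;
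\frac{\tau^2p(x)}{v_1(1+\alpha)}\,n^{1+\alpha}.$$

\appendix

\section{Some properties of the embedded chains}\label{s:A}

We compute the conditional densities given $\G_j$, and then prove the one law of
large numbers that we need.

\subsection{Conditional densities}

As in \cite{Az}, we set, for $u\in\overline{E}$ and $z\in E$,
\begin{equation}\label{eq:r}
r(u,z)=\int_0^{-t^-(z)}q\big(u,\Phi_z(-s)\big)\,f\big(\Phi_z(-s),s\big)\,
D\Phi_z(-s)\,\ud s .
\end{equation}

\begin{lem}\label{lem:r}
The function $r$ is bounded, and it is Lipschitz in $z$ uniformly in $u$. Given
$\G_j$,
\begin{itemize}
\item $Z_{j+1}^-$ has density $r(Z_j^-,z)$ on $E$;
\item $(Z_{j+1}^-,Z_{j+1})$ has density $r(Z_j^-,z)\,q(z,z')$ on $E\times\R^d$.
\end{itemize}
Moreover, $\pi$ has the continuous density $p(z)=\int r(u,z)\,\pi(\ud u)$ on $E$.
\end{lem}

\begin{proof}
By Assumption \ref{hyp}(iii), the integrand and the upper limit in \eqref{eq:r}
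are bounded and Lipschitz in $z$, uniformly in $(u,s)$. So the same holds for
$r$.

By Assumption \ref{hyp}(ii) and the flow property, $\varphi_0$ is the identity
and $\varphi_s$ is a $\mathcal{C}^1$-diffeomorphism of $\R^d$ with inverse
$\varphi_{-s}$. If $s\geq0$ and $z=\Phi_\xi(s)$, then
$$\big(\xi\in E,\ s<t^+(\xi)\big)\iff\big(z\in E,\ s<-t^-(z)\big),$$
since both sides mean that the arc $\Phi_\xi([0,s])$ lies in $E$. Let
$B\subset E$ be a Borel set. Forced jumps start from $\partial E$, so they do not
contribute to $\mathcal{R}(u,B)$ in \eqref{eq:R}. Fubini's theorem and the
substitution $\xi=\Phi_z(-s)$, at fixed $s$, give
$$\mathcal{R}(u,B)=\int_E\int_0^{t^+(\xi)}q(u,\xi)f(\xi,s)
\mathbf{1}_B(\Phi_\xi(s))\,\ud s\,\ud\xi=\int_Br(u,z)\,\ud z .$$
This is the first density. The second follows because $Z_{j+1}$ has density
$q(Z_{j+1}^-,\cdot)$ given $\G_{j+1}$. The last claim follows from
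$\pi=\pi\mathcal{R}$.
\end{proof}

\subsection{A law of large numbers}

The next lemma is a classical variant of the martingale strong law. We shall use
it with $m=1$ for the denominator, with $m=2$ for the numerator, and with $m$
large for the ergodic theorem. The last use follows an idea of Breiman
\cite{Bre}.

\begin{lem}\label{lem:lln}
Let $m\geq1$ be an integer and $\gamma\geq0$. For $j\geq1$, let $U_j$ be a
square-integrable $\G_{j+m}$-measurable variable, with
$\esp[U_j^2]=\bO(j^\gamma)$. If $2\theta>1+\gamma$, then
$$\frac{1}{n^\theta}\sum_{j=1}^n\big(U_j-\esp[U_j|\G_j]\big)\tops0 .$$
\end{lem}

\begin{proof}
Let $D_j=U_j-\esp[U_j|\G_j]$. When $j$ runs through one residue class modulo $m$,
the $j^{-\theta}D_j$ are martingale differences, and their variances
$\bO(j^{\gamma-2\theta})$ are summable. An $\mathbf{L}^2$-bounded martingale
converges almost surely. Adding the $m$ classes, we see that
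$\sum_jj^{-\theta}D_j$ converges almost surely. By Kronecker's lemma, the
convergence of this series implies $\sum_{j\leq n}D_j=o(n^\theta)$.
\end{proof}

From now on, we write $\rho_j=r(Z_j^-,x)$.

\begin{cor}\label{cor:erg}
We have $\frac1n\sum_{j=1}^n\rho_j\tops p(x)$.
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:lln} to $U_j=\rho_{j+m}$, with $\gamma=0$ and $\theta=1$.
Since $|\esp[\rho_{j+m}|\G_j]-p(x)|\leq\|r\|_\infty\Delta_m$ and $(\rho_j)$ is
bounded, we get
$\limsup_n|\frac1n\sum_{j\leq n}\rho_j-p(x)|\leq\|r\|_\infty\Delta_m$ almost
surely. Now let $m\to\infty$ and use \eqref{eq:doeblin}.
\end{proof}

\section{Estimation of the invariant distributions}\label{s:B}

We treat the numerator and the denominator together. For $j\geq0$, put
$$a_j=K_{v_{j+1}}(Z_{j+1}^--x),\qquad
b_j=K_{w_{j+1}}(Z_{j+1}^--x)\,K_{w_{j+1}}(Z_{j+1}-y),$$
so that $\widehat{q}_n(x,y)=\sum_{j=0}^nb_j\big/\sum_{j=0}^na_j$. The variable
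$a_j$ is $\G_{j+1}$-measurable and $b_j$ is $\G_{j+2}$-measurable. The constants
in all the symbols $\bO$ below are deterministic.

\begin{prop}\label{prop:mom}
For $j\geq1$,
\begin{align}
\esp[a_j|\G_j]&=\rho_j+\bO(j^{-\alpha}),&
\esp[a_j^2|\G_j]&=v_{j+1}^{-d}\big(\tau^2\rho_j+\bO(j^{-\alpha})\big),
\label{eq:a}\\
\esp[b_j|\G_j]&=q(x,y)\rho_j+\bO(j^{-\beta}),&
\esp[b_j^2|\G_j]&=\bO(j^{2\beta d}).\label{eq:b}
\end{align}
\end{prop}

\begin{proof}
Write $v=v_{j+1}$ and $w=w_{j+1}$. Each $a_j$ and $b_j$ is bounded, so we may
discard finitely many $j$ and assume that $B(x,\delta\max(v,w))\subset E$. For
$\ell=1,2$, Lemma \ref{lem:r} then gives
\begin{align*}
\esp[a_j^\ell|\G_j]&=v^{-(\ell-1)d}\int K(z)^\ell\,r(Z_j^-,x+vz)\,\ud z,\\
\esp[b_j^\ell|\G_j]&=w^{-2(\ell-1)d}\iint K(z)^\ell K(z')^\ell\,
r(Z_j^-,x+wz)\,q(x+wz,y+wz')\,\ud z\,\ud z',
\end{align*}
where $z$ and $z'$ range over $B(0,\delta)$. As $r(u,\cdot)$ and $q$ are
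uniformly bounded and Lipschitz, the factor $r$ in the first line is
$\rho_j+\bO(v)$, and the factor $rq$ in the second is $\rho_jq(x,y)+\bO(w)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:ps}.}
By Proposition \ref{prop:mom}, Lemma \ref{lem:lln} applies with $\theta=1$ to
$(a_j)$, for which $m=1$ and $\gamma=\alpha d<1$, and to $(b_j)$, for which $m=2$
and $\gamma=2\beta d<1$. With Corollary \ref{cor:erg}, we obtain almost surely
\begin{align}
\frac1n\sum_{j=0}^na_j&=\frac1n\sum_{j=1}^n\rho_j+o(1)\longrightarrow p(x),
\label{eq:den}\\
\frac1n\sum_{j=0}^nb_j&=\frac{q(x,y)}{n}\sum_{j=1}^n\rho_j+o(1)
\longrightarrow q(x,y)\,p(x).\nonumber
\end{align}
Since $p(x)>0$, the quotient tends to $q(x,y)$.\qed

\begin{rem}
The threshold $1/(2d)$ for $\beta$ cannot be raised. By Lemma \ref{lem:r},
$\prob(b_j\neq0)=\bO(j^{-2\beta d})$. If $2\beta d>1$, almost surely only finitely
many $b_j$ are nonzero, and \eqref{eq:den} gives $\widehat{q}_n(x,y)\to0$ whatever
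the value of $q(x,y)$.
\end{rem}

\section{Central limit theorem}\label{s:C}

We use the following case of the martingale central limit theorem
\cite[Corollary 3.1]{HH}. Let $D_j$ be $\G_{j+1}$-measurable with
$\esp[D_j|\G_j]=0$, and let $\theta,\sigma>0$ be constants. If
\begin{equation}\label{eq:mclt}
\max_{j\leq n}\|D_j\|_\infty=o(n^\theta)\qquad\text{and}\qquad
\frac{1}{n^{2\theta}}\sum_{j=1}^n\esp[D_j^2|\G_j]\tops\sigma^2,
\end{equation}
then $n^{-\theta}\sum_{j=1}^nD_j\tolaw\mathcal{N}(0,\sigma^2)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:clt}.}
Write $q=q(x,y)$, $\theta=(1+\alpha d)/2$, $D_j=a_j-\esp[a_j|\G_j]$ and
$M_n=\sum_{j=1}^nD_j$. By \eqref{eq:a} and \eqref{eq:b}, the term $\rho_j$ cancels
in $\esp[b_j-qa_j|\G_j]$. What remains is $\bO(j^{-\beta})$, because
$\beta<\alpha$. Since $\beta<1$, summing gives
$$\sum_{j=0}^n(b_j-qa_j)
=-qM_n+\sum_{j=1}^n\big(b_j-\esp[b_j|\G_j]\big)+\bO(n^{1-\beta}).$$
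The middle term is almost surely $o(n^\theta)$ by Lemma \ref{lem:lln}, because
$2\beta<\alpha$. The last term is $o(n^\theta)$, because $1-\alpha d<2\beta$.
Dividing by $\sum_{j=0}^na_j$ and using \eqref{eq:den}, we get almost surely
\begin{equation}\label{eq:error}
n^{(1-\alpha d)/2}\big(\widehat{q}_n(x,y)-q\big)
=\frac{-q\,n^{-\theta}M_n+o(1)}{p(x)+o(1)} .
\end{equation}

It remains to check \eqref{eq:mclt}. The first condition holds because
$|D_j|\leq\|K\|_\infty v_{j+1}^{-d}=\bO(j^{\alpha d})$ and $\alpha d<\theta$. For
the second, \eqref{eq:a} gives
$$\esp[D_j^2|\G_j]=v_1^{-d}j^{\alpha d}\big(\tau^2\rho_j+o(1)\big).$$
By summation by parts and Corollary \ref{cor:erg}, almost surely,
$$\Big|\sum_{j=1}^nj^{\alpha d}\big(\rho_j-p(x)\big)\Big|
\leq2n^{\alpha d}\max_{l\leq n}\Big|\sum_{j=1}^l\big(\rho_j-p(x)\big)\Big|
=o(n^{2\theta}).$$
As $\sum_{j\leq n}j^{\alpha d}\sim n^{2\theta}/(1+\alpha d)$, the second condition
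holds with
$$\sigma^2=\frac{\tau^2p(x)}{v_1^d(1+\alpha d)} .$$
Hence $n^{-\theta}M_n\tolaw\mathcal{N}(0,\sigma^2)$. By Slutsky's lemma,
\eqref{eq:error} converges in law to $\mathcal{N}(0,q^2\sigma^2/p(x)^2)$, which is
the announced limit.\qed

\end{document}
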